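# MIXED $H_2/H_\infty$ CONTROL WITH A PRESCRIBED DECAY RATE: NONSMOOTH OPTIMIZATION REACHES THE GLOBAL OPTIMUM AT LARGE CONTROLLER ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximity control algorithm of Apkarian, Noll and Rondepierre for mixed $H_2/H_\infty$ output feedback synthesis has critical accumulation points under coercivity hypotheses. We add a step which exchanges controller states, and a small term in the progress function, and obtain convergence to the global optimum. Controllers are unstructured and strictly proper. We assume that the $H_2$ channel is regular, that the $H_\infty$ constraint is strictly feasible, and that the $H_2$ cost carries a weight $e^{2\sigma t}$ with $\sigma>0$. Suppose the fixed controller order exceeds a threshold depending on the data and the initial cost. Then, from every initial controller achieving decay rate $\sigma$, the closed loop converges in norm to that of the unique controller which is optimal among all orders. Our threshold is exponential in $1/\sigma$. For the unweighted cost we obtain $\varepsilon$-optimality by taking $\sigma$ small, and criticality at every order without coercivity.

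**Key words.** Mixed $H_2/H_\infty$ output feedback control, global optimality, nonsmooth optimization, bundle method, McMillan degree.

**AMS subject classifications.** 93B36, 93B50, 49J52, 90C26, 90C34

## 1. Introduction

In mixed $H_2/H_\infty$ synthesis one minimizes the $H_2$ norm of one closed-loop channel under a bound on the $H_\infty$ norm of another. The problem is convex in the Youla parameter, and its value can be approached by convex programs and controllers of growing order [13, 17, 21]. The optimal controller itself is as a rule not rational [18].

Apkarian, Noll and Rondepierre [2] optimize instead the matrices of a controller of fixed order. Their main result, [2, Theorem 6.5], states that under two coercivity hypotheses every accumulation point of their bundle method is a F. John point or a critical point of constraint violation. Later work on nonconvex bundle methods has enlarged the class of functions [7] and, for bounded iterates, has given single limits and rates [3, 25]. These results certify criticality.

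Global optimality in controller space is known for neighbouring problems. In full-order LQG control, minimal stationary controllers are optimal [24], and Zheng and Tang [27] have shown that all local minima are optimal. For full-order $H_\infty$ control, Soleymani and Jaillet [23] bound the optimality gap on compact sets of nondegenerate controllers. For mixed synthesis, Pai, Watanabe, Tang and Zheng [20] prove that stationary points are optimal under state feedback, with the $H_2$ cost replaced by a Riccati upper bound.

Here we treat output feedback with two distinct multivariable channels, and neither norm is replaced by a Riccati bound. Following Anderson and Moore [1], we weight the $H_2$ cost by $e^{2\sigma t}$. For a regular $H_2$ channel, a strictly feasible constraint, any $\sigma>0$ and a sufficiently large fixed order, Theorem 7.3 shows that a modification of the method of [2] converges to the global optimum. It assumes no boundedness or minimality of the iterates and no rank condition on the $H_\infty$ channel. The proof has three parts.

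1. A stationary controller has McMillan degree at most $n_x+m$, where $n_x$ is the plant order and $m$ counts the peaks of the $H_\infty$ channel.
2. For $\sigma>0$, $m$ is bounded on sublevel sets of the cost, independently of the controller order.
3. At large order a limit controller therefore has many unused states. The algorithm places these so that stationarity forces global optimality.

The first part extends a rank argument of Hyland and Bernstein [14]. The second resembles the use of analyticity to bound the support of optimal input laws in information theory [9, 22]. The third parallels the rank deficiency certificates of low-rank optimization [5, 15] and the order-independent LQG optimality condition in [27]. Trying truncations of lower rank comes from [19], and reducing and then padding a controller was used for LQG saddle points in [26]. To our knowledge, the degree bound for the constrained problem and the resulting convergence theorem are new.

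Section 2 states the problem, and Sections 3 and 4 treat the two norms. Stationary controllers are studied in Section 5. The algorithm is described in Section 6 and analysed in Section 7. Section 8 draws two consequences.

## 2. Problem setting

The plant is

$$\begin{bmatrix}\dot \xi\\ z_\infty\\ z_2\\ y\end{bmatrix}=\begin{bmatrix}A&B_\infty&B_2&B\\ C_\infty&D_\infty&0&D_{\infty u}\\ C_2&0&0&D_{2u}\\ C&D_{y\infty}&D_{y2}&0\end{bmatrix}\begin{bmatrix}\xi\\ w_\infty\\ w_2\\ u\end{bmatrix},\tag{2.1}$$

where $\xi,u,y,w_\infty$ have dimensions $n_x,n_u,n_y,n_w$. A controller of order $n$ is a real triple $x=(A_K,B_K,C_K)$ with $A_K\in\mathbb R^{n\times n}$. Its transfer function is $K(s)=C_K(sI-A_K)^{-1}B_K$, and its *degree* is the McMillan degree of $K$. We write $T_2,T_\infty$ for the closed-loop channels $w_2\to z_2$ and $w_\infty\to z_\infty$, and $(\mathcal A,\mathcal B_2,\mathcal C_2)$ for the usual realization of $T_2$, with

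$$\mathcal A=\begin{bmatrix}A&BC_K\\ B_KC&A_K\end{bmatrix}.$$

Fix $\sigma\ge0$. A matrix or rational function is *$\sigma$-stable* if its eigenvalues or poles lie in $\operatorname{Re}s<-\sigma$. Let $\mathcal D_n$ be the open set of controllers of order $n$ for which $\mathcal A$ is $\sigma$-stable. We suppose that $\mathcal D=\bigcup_{n\ge0}\mathcal D_n$ is nonempty.

Let $\mathcal H$ be the Hardy space on $\operatorname{Re}s>-\sigma$, with norm

$$\|E\|_{2,\sigma}^2=\frac1{2\pi}\int_{\mathbb R}\|E(-\sigma+j\omega)\|_F^2\,d\omega .$$

This is the energy of the impulse response weighted by $e^{2\sigma t}$. By the Cauchy–Schwarz inequality,

$$\|E(s)\|\le \|E\|_{2,\sigma}\big/\sqrt{2(\operatorname{Re}s+\sigma)}.\tag{2.2}$$

The real rational elements of $\mathcal H$ are the strictly proper $\sigma$-stable ones. We denote this set by $\mathcal R$, whatever the matrix size.

For a given order $n_K\ge1$ we consider the program

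$$\begin{array}{ll}\text{minimize}& f(x):=\|T_2(x)\|_{2,\sigma}^2\\ \text{subject to}& g(x):=\|T_\infty(x)\|_\infty^2\le\gamma_\infty^2,\qquad x\in\mathcal D_{n_K}.\end{array}\tag{2.3}$$

The $H_\infty$ norm is taken on the imaginary axis. For $\sigma=0$ this is the program of [2] with strictly proper controllers. Since $f$ and $g$ depend only on the transfer function, we also write $f(K)$ and $g(K)$. A feasible controller is *globally optimal* if it minimizes $f$ among the feasible elements of $\mathcal D$, that is, over all orders.

We use two hypotheses.

**(A1)** $D_{2u}$ is injective and $D_{y2}$ is surjective. For $\operatorname{Re}s=-\sigma$, the matrices
$$\begin{bmatrix}A-sI&B\\ C_2&D_{2u}\end{bmatrix},\qquad\begin{bmatrix}A-sI&B_2\\ C&D_{y2}\end{bmatrix}$$
have full column rank and full row rank, respectively.

**(A2)** Some $K^\circ\in\mathcal D$, of any order, satisfies $g(K^\circ)<\gamma_\infty^2$.

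Hypothesis (A1) is the standard LQG assumption and is in force throughout.

**Remark.** The hypotheses $(H_1)$, $(H_2)$ of [2] forbid sequences tending to infinity along which $g$ (when infeasible) or $f$ (when feasible) strictly decreases. For unstructured dynamic controllers, every infinite run of that algorithm yields such a sequence after rescaling $(B_K,C_K)\mapsto(tB_K,t^{-1}C_K)$. We therefore obtain compactness from transfer functions. □

## 3. The $H_2$ norm

The Youla parametrization is used in the proofs only. We recall it from [28, Chapters 12 and 14], applied to the plant with $A$ replaced by $A+\sigma I$.

**Lemma 3.1.** *There are proper $\sigma$-stable real rational matrices with*
$$\begin{bmatrix}\tilde M&-\tilde N\\-\tilde Y&\tilde X\end{bmatrix}\begin{bmatrix}X&N\\Y&M\end{bmatrix}=I,$$
*both factors being $I$ at infinity, such that*
$$K=(Y+MQ)(X+NQ)^{-1},\qquad Q=(\tilde XK-\tilde Y)(\tilde M-\tilde NK)^{-1}\tag{3.1}$$
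*is a bijection between $Q\in\mathcal R$ and the transfer functions of controllers in $\mathcal D$. Minimal realizations of these $K$ belong to $\mathcal D$. Moreover,*
$$T_2=T_2^0+U_2QV_2,\qquad T_\infty=T_\infty^0+U_\infty QV_\infty,\tag{3.2}$$
*with fixed proper $\sigma$-stable coefficients and $T_2^0,\ T^0_\infty-D_\infty\in\mathcal R$. Under (A1), $U_2$ is injective and $V_2$ is surjective on the line $\operatorname{Re}s=-\sigma$ and at infinity.*

Consequently there is $c>0$, and for each $\beta>0$ there is $c_\beta>0$, both independent of the controller order, such that

$$\|Q\|_{2,\sigma}\le c\|U_2QV_2\|_{2,\sigma},\qquad f(x)\le\beta\ \Rightarrow\ \|T_\infty(x)-D_\infty\|_{2,\sigma}\le c_\beta.\tag{3.3}$$

We have $(X+NQ)^{-1}=\tilde M-\tilde NK$. Differentiating $K(X+NQ)=Y+MQ$ thus gives the invertible relation

$$dK=(M-KN)\,dQ\,(\tilde M-\tilde NK).\tag{3.4}$$

For $\bullet\in\{2,\infty\}$, let $G_\bullet$ be the closed-loop transfer function from a disturbance added to $u$ to $z_\bullet$. Let $J_\bullet$ be the one from $w_\bullet$ to the measured output. These are proper and $\sigma$-stable, and $dT_\bullet=G_\bullet\,dK\,J_\bullet$.

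Let $W^c,W^o$ be the controllability and observability Gramians of $(\mathcal A+\sigma I,\mathcal B_2,\mathcal C_2)$, partitioned like $\mathcal A$.

**Lemma 3.2.** *For $x\in\mathcal D$,*
$$\nabla_{A_K}f(x)=2\,(W^o_{21}W^c_{12}+W^o_{22}W^c_{22}).$$
*If $x$ is minimal, then $W^o_{22}$ and $W^c_{22}$ are positive definite.*

*Proof.* Differentiating the Lyapunov equation with $\mathcal B_2,\mathcal C_2$ fixed gives $df=2\operatorname{Tr}(W^o\,d\mathcal A\,W^c)$, and the formula follows.

If $\zeta^TW^c_{22}\zeta=0$, then $\zeta^T(sI-A_K)^{-1}B_KJ_2(s)\equiv0$. Since $J_2(\infty)=D_{y2}$ is surjective, $\zeta^T(sI-A_K)^{-1}B_K\equiv0$, and controllability gives $\zeta=0$. Similarly, $\zeta^TW^o_{22}\zeta=0$ gives $G_2(s)C_K(sI-A_K)^{-1}\zeta\equiv0$. Here $G_2(\infty)=D_{2u}$ is injective, and observability gives $\zeta=0$. □

## 4. The $H_\infty$ norm

In this section and the next we assume (A2), which implies $\|D_\infty\|<\gamma_\infty$. For $x\in\mathcal D$ with $g(x)\ge\gamma_\infty^2$ put

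$$E_\omega=\ker\big(g(x)I-T_\infty(j\omega)^HT_\infty(j\omega)\big),\qquad \Omega(x)=\{\omega\in\mathbb R:E_\omega\ne0\},$$

and let $m(x)=\sum_{\omega\in\Omega(x)}\dim E_\omega$. This counts the peaks at frequencies of both signs, with multiplicity. If $g(x)<\gamma_\infty^2$, put $\Omega(x)=\emptyset$ and $m(x)=0$. The number $m(x)$ is finite, because $T_\infty$ is rational and does not attain its norm at infinity when $g(x)\ge\gamma_\infty^2$.

**Lemma 4.1.** *Let $\sigma>0$ and $\beta>0$, and put*
$$\eta=\frac{\gamma_\infty-\|D_\infty\|}{2},\qquad l=\frac{2\pi c_\beta^2}{\eta^2},\qquad \varrho=\frac{\eta\sigma^{3/2}}{2c_\beta},\qquad b=2+\frac{c_\beta}{\gamma_\infty\sqrt\sigma}.$$
*Every $x\in\mathcal D$ with $f(x)\le\beta$, of whatever order, satisfies*
$$m(x)\le m_\beta:=\frac{n_w\,l}{2\varrho}\;e^{2\pi l/\sigma}\,\log\frac{b^2\gamma_\infty}{\eta}.\tag{4.1}$$

*Proof.* 1) We may assume $g(x)\ge\gamma_\infty^2$. Put $E=T_\infty-D_\infty$ and $\mathcal S=\{\omega:\|E(j\omega)\|>\eta\}$. Since $\|E\|_{2,0}\le\|E\|_{2,\sigma}\le c_\beta$, the set $\mathcal S$ has measure at most $l$. By (2.2), $\|E(s)\|\le c_\beta/\sqrt\sigma$ for $\operatorname{Re}s\ge-\sigma/2$. Hence
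$$d(s)=\det\big(I-g(x)^{-1}T_\infty(-s)^TT_\infty(s)\big)$$
is analytic and bounded by $b^{2n_w}$ in the strip $|\operatorname{Re}s|<\sigma/2$. At $j\omega$ it vanishes to order at least $\dim E_\omega$.

For $\omega\notin\mathcal S$ we have $\|T_\infty(j\omega)\|\le\gamma_\infty-\eta$, and therefore $d(j\omega)\ge(\eta/\gamma_\infty)^{n_w}$.

2) Partition $\mathbb R$ into intervals of length $2l$. Each contains some $\omega_0\notin\mathcal S$. The map $s\mapsto\tan\big(\pi(s-j\omega_0)/(2\sigma)\big)$ sends the strip conformally onto the unit disc. It sends the points $j\omega$ with $\omega$ in the given interval to points of modulus at most $\tanh(\pi l/\sigma)$. If these points include $k$ zeros of $d$, counted with multiplicity, Jensen's inequality gives
$$(\eta/\gamma_\infty)^{n_w}\le b^{2n_w}\tanh(\pi l/\sigma)^k .$$
Using $-\log\tanh t\ge2e^{-2t}$ we find
$$k\le\tfrac12n_we^{2\pi l/\sigma}\log(b^2\gamma_\infty/\eta).$$

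3) At a peak, $\|E(j\omega)\|\ge2\eta$. Cauchy's estimate gives $\|E'\|\le2c_\beta\sigma^{-3/2}$ on the imaginary axis, so the open $\varrho$-neighbourhood of a peak lies in $\mathcal S$. In particular $2\varrho\le l$, and an interval of the partition containing a peak meets $\mathcal S$ in measure at least $\varrho$. There are at most $l/\varrho$ such intervals. Together with 2) this gives (4.1). □

## 5. Stationary controllers

A *multiplier* at $x\in\mathcal D_n$ is a finite, possibly empty, family $(\lambda_p,\omega_p,e_p)$ with $\lambda_p>0$, $\omega_p\in\Omega(x)$ and unit vectors $e_p\in E_{\omega_p}$. Its mass is $\lambda=\sum_p\lambda_p$, and its Lagrangian is

$$\mathcal L(K)=f(K)+\sum_p\lambda_p\|T_\infty(K,j\omega_p)e_p\|^2 .$$

We call $x$ *stationary* if, for some multiplier, the gradient of $\mathcal L$ on $\mathcal D_n$ vanishes at $x$. The Clarke subdifferential of $g$ is the convex hull of the gradients of the active functions $\|T_\infty(\cdot,j\omega)e\|^2$; see [6, Section 2.8]. Thus every KKT point of (2.3) is stationary.

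### 5.1. The degree bound

**Lemma 5.1.** *Let $x$ be stationary and of degree $r$. Then its minimal realizations are stationary with the same multiplier, and*
$$r\le n_x+m(x).$$

*Proof.* State similarity preserves stationarity, so we may put $x$ in Kalman canonical form. If we vary the entries of the minimal part, the zero pattern is preserved, and the transfer function is that of the varied part. This proves the first claim. We may now assume that $x$ is minimal.

Let $R(s)$ be the closed-loop transfer function from $w_\infty$ to the controller state. The derivative of $\|T_\infty(j\omega_p)e_p\|^2$ in the direction $dA_K$ has the form $2\operatorname{Re}\big(\alpha_p^H\,dA_K\,R(j\omega_p)e_p\big)$ for some vector $\alpha_p$. Moreover,
$$\overline{R(j\omega_p)e_p}=R(-j\omega_p)\bar e_p,\qquad \bar e_p\in E_{-\omega_p}.$$
Hence the transposed rows of $Z=\nabla_{A_K}(\mathcal L-f)(x)$ lie in $\sum_{\omega\in\Omega(x)}R(j\omega)E_\omega$. It follows that $\operatorname{rank}Z\le m(x)$.

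By Lemma 3.2, stationarity gives
$$W^o_{22}W^c_{22}=-W^o_{21}W^c_{12}-\tfrac12Z .$$
The left side has rank $r$, and the right side has rank at most $n_x+m(x)$. □

### 5.2. A certificate of global optimality

Fix a stationary $x$ and a multiplier for which it is stationary. Denote its transfer function by $\bar K$, and put
$$\nu=2\,(n_x+m(x)).$$
For $S\in\mathcal R$, the parallel connection $\bar K+tS$ belongs to $\mathcal D$ when $t$ is small. The derivative of $\mathcal L(\bar K+tS)$ at $t=0$ is

$$\mathcal L'(S)=\frac1\pi\int_{\mathbb R}\operatorname{Tr}\big(T_2^HG_2SJ_2\big)(-\sigma+j\omega)\,d\omega+2\sum_p\lambda_p\operatorname{Re}\,e_p^H\big(T_\infty^HG_\infty SJ_\infty\big)(j\omega_p)\,e_p .\tag{5.1}$$

Write each term $2\operatorname{Re}(\cdots)$ as the sum of the expressions at $(\omega_p,e_p)$ and at $(-\omega_p,\bar e_p)$. This extends $\mathcal L'$ complex linearly to $S$ with complex coefficients.

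**Lemma 5.2.** *There are a polynomial $\chi$ without zeros in $\operatorname{Re}a>\sigma$, and a polynomial matrix $\Lambda$ of degree less than $\nu$, such that*
$$\mathcal L'\Big(\frac{E}{s+a}\Big)=\frac{\operatorname{Tr}\big(E^T\Lambda(a)\big)}{\chi(a)}\qquad\text{for all }E\in\mathbb C^{n_u\times n_y},\ \operatorname{Re}a>\sigma .$$

*Proof.* Form $\mathcal A$ with a minimal realization of $\bar K$, and put
$$\chi(a)=\det\big((a-2\sigma)I-\mathcal A\big)\prod_{\omega\in\Omega(x)}(a+j\omega).$$
This polynomial has no zeros in $\operatorname{Re}a>\sigma$. By Lemma 5.1, its degree is at most $n_x+r+m(x)\le\nu$.

On the line $\operatorname{Re}s=-\sigma$ we have $T_2(s)^H=T_2(-2\sigma-s)^T$. The integrand in (5.1) is therefore $h(s)/(s+a)$, where
$$h(s)=\operatorname{Tr}\big(T_2(-2\sigma-s)^TG_2(s)EJ_2(s)\big)$$
is strictly proper. Split $h=h_-+h_+$ into strictly proper parts with poles to the left and to the right of the line. The denominator of $h_+$ divides $\det((-2\sigma-s)I-\mathcal A)$. By the residue theorem, the first term of (5.1) equals $2h_+(-a)$.

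The second term is a linear combination of the fractions $1/(a+j\omega)$ with $\omega\in\Omega(x)$. The sum of the two terms is linear in $E$, is strictly proper in $a$, and has a denominator dividing $\chi$. □

**Lemma 5.3.** *If $\Lambda\equiv0$, then every $K\in\mathcal D$ satisfies*
$$f(K)+\lambda g(K)\ \ge\ f(\bar K)+\lambda g(\bar K)+\|T_2(K)-T_2(\bar K)\|_{2,\sigma}^2 .\tag{5.2}$$

*Proof.* 1) Differentiation with respect to $a$ shows that $\mathcal L'$ vanishes on all $E/(s+a)^k$. By partial fractions it vanishes on $\mathcal R$.

2) Since $\bar K$ need not be $\sigma$-stable, these variations may not cover all variations of the Youla parameter. We supply the remaining ones from the realization of $\bar K$.

Choose a minimal realization with $A_K=\operatorname{diag}(A_s,A_u)$, where $A_s$ is $\sigma$-stable and $A_u$ has its spectrum in $\operatorname{Re}s\ge-\sigma$. Put $R_u=(sI-A_u)^{-1}$, and let $K_u=C_uR_uB_u$ be the corresponding part of $\bar K$. Given $dQ\in\mathcal R$, formula (3.4) gives
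$$dK=S_0+K_uS_1+S_2K_u+K_uS_3K_u,\qquad S_i\in\mathcal R .$$

The poles of any $S\in\mathcal R$ are disjoint from the spectrum of $A_u$. Solving a Sylvester equation therefore gives
$$R_uB_uS\in R_uB'+\mathcal R,\qquad SC_uR_u\in C'R_u+\mathcal R,$$
with constant real matrices $B',C'$. Apply the first rule to $K_uS_1$, the second to $S_2K_u$, and both in turn to $K_uS_3K_u$. We obtain
$$dK=C_uR_uA''R_uB_u+C_uR_uB''+C''R_uB_u+S,\qquad S\in\mathcal R,$$
with constant real $A'',B'',C''$.

Now replace $(A_u,B_u,C_u)$ by $(A_u,B_u,C_u)+t(A'',B'',C'')$, and add $tS$ in parallel. This is a smooth curve in $\mathcal D$ whose transfer function has derivative $dK$ at $t=0$. Its closed-loop channels have derivatives $U_\bullet\,dQ\,V_\bullet$. The derivative of $\mathcal L$ along the curve is zero, by Lemma 5.1 and part 1).

3) By (3.2), $\mathcal L$ is a convex quadratic function of $Q\in\mathcal R$. By 2), its derivative vanishes at the parameter of $\bar K$. Expanding the squares gives
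$$\mathcal L(K)\ge\mathcal L(\bar K)+\|T_2(K)-T_2(\bar K)\|^2_{2,\sigma}.$$
Finally $\mathcal L\le f+\lambda g$, with equality at $\bar K$. □

## 6. Nonsmooth algorithm

### 6.1. Progress function

From now on $x$ and $y$ denote controllers of order $n_K$. Put $v(x)=[g(x)-\gamma_\infty^2]_+$. Fix $\mu>0$ and $0\le\kappa\le\min\{1,1/\mu\}$, and define

$$F(y;x)=\max\Big\{f(y)-f(x)-\mu v(x)\,;\ \ \kappa\big(f(y)-f(x)\big)+g(y)-\gamma_\infty^2-v(x)\Big\},\tag{6.1}$$

with $F(y;x)=+\infty$ for $y\notin\mathcal D_{n_K}$. For $\kappa=0$ this is the progress function which [2] adopts from Polak. In that case we require a feasible initial controller. For $\kappa>0$ feasibility is not required.

The merit function is $\Phi=f+v/\kappa$ if $\kappa>0$, and $\Phi=f$ if $\kappa=0$.

**Lemma 6.1.** *Let $F(y;x)\le0$, with $x$ feasible if $\kappa=0$. Then $\Phi(y)-\Phi(x)\le F(y;x)$, and $y$ is feasible if $\kappa=0$.*

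*Proof.* For $\kappa=0$ both claims can be read from (6.1). Let $\kappa>0$. If $g(y)\ge\gamma_\infty^2$, then $\Phi(y)-\Phi(x)$ is the second branch divided by $\kappa\le1$. Otherwise it equals $f(y)-f(x)-v(x)/\kappa$, which is at most the first branch. □

### 6.2. Local model and tangent program

We use the inner loop of [2], but allow its centre to differ from the point which sets the reference levels. Let $\Psi=\Psi_{\varphi,\psi}$ be the function (6.1) with $f(x),v(x)$ replaced by numbers $\varphi,\psi$. It is the maximum of the compact family of smooth functions

$$h_0=f-\varphi-\mu\psi,\qquad h_{\omega,e}=\kappa(f-\varphi)+\|T_\infty(\cdot,j\omega)e\|^2-\gamma_\infty^2-\psi,$$

where $\omega\in[0,\infty]$ and $\|e\|=1$. Its subdifferential is the convex hull of the active gradients. The local model at a centre $\hat x\in\mathcal D_{n_K}$ is
$$\widetilde\Psi(y)=\max_i\big\{h_i(\hat x)+\nabla h_i(\hat x)^T(y-\hat x)\big\}.$$
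A *working model* $\widetilde\Psi_k$ is the maximum of finitely many convex combinations of these planes, one of which takes the value $\Psi(\hat x)$ at $\hat x$. Fix $0<\gamma<\tilde\gamma<1$ and $\delta_{\max}>0$.

**Inner loop.** If $0\in\partial\Psi(\hat x)$, return $\hat x$. Otherwise choose $\widetilde\Psi_1$ and $\delta_1\in(0,\delta_{\max}]$, and repeat the following for $k=1,2,\dots$

1. Let $y^{k+1}$ minimize $\widetilde\Psi_k(y)+\frac{\delta_k}2\|y-\hat x\|^2$. Put
$$p_k=\Psi(\hat x)-\widetilde\Psi_k(y^{k+1}),\qquad\rho_k=\frac{\Psi(\hat x)-\Psi(y^{k+1})}{p_k},\qquad\tilde\rho_k=\frac{\Psi(\hat x)-\widetilde\Psi(y^{k+1})}{p_k}.$$
2. If $\rho_k\ge\gamma$, return $y^{k+1}$.
3. Include in $\widetilde\Psi_{k+1}$ a plane $c_k$ of $\widetilde\Psi$ which is active at $y^{k+1}$, and the aggregate plane
$$a_k(y)=\widetilde\Psi_k(y^{k+1})+\delta_k(\hat x-y^{k+1})^T(y-y^{k+1}).$$
4. Put $\delta_{k+1}=2\delta_k$ if $\tilde\rho_k\ge\tilde\gamma$, and $\delta_{k+1}=\delta_k$ otherwise.

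### 6.3. Exchange of states

*Reduction.* We use the truncated realization procedure of Ho–Kalman and Kung [12, 16]. Given $x\in\mathcal D_{n_K}$, choose $s_*\in\{1,\dots,n_K+1\}$ at distance at least $1/2$ from the spectrum of $A_K$. This is possible because $A_K$ has only $n_K$ eigenvalues. The matrices $\Gamma_k=C_K(s_*I-A_K)^{-k}B_K$, $k\ge1$, are, up to sign, the Taylor coefficients of $K$ at $s_*$. Form
$$H=[\Gamma_{i+k}]_{i,k=1}^{n_K},\qquad H'=[\Gamma_{i+k-1}]_{i,k=1}^{n_K}.$$

For $q\le\operatorname{rank}H$, let the diagonal matrix $\Sigma_q$ hold the $q$ largest singular values of $H$. Let $L_q,R_q$ hold corresponding left and right singular vectors. Define

$$\operatorname{red}_q(x)=\big(s_*I-\Sigma_q^{-1}L_q^TH'R_q,\ \ \Sigma_q^{-1}L_q^TH'_{\rm col},\ \ H'_{\rm row}R_q\big),\tag{6.2}$$

where $H'_{\rm col}$ and $H'_{\rm row}$ are the first block column and block row of $H'$. For $q=0$ this is the zero controller.

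*Padding.* Given a controller of order $q\le n_K$, append $n_K-q$ states $\zeta_i$. For $i=(t-1)n_y+k$ with $1\le k\le n_y$, let
$$\dot\zeta_i=-(\sigma+t)\zeta_i+(\text{$k$th measured output}).$$
The new states act neither on the control nor on the old states. This operation, denoted by $\operatorname{pad}$, preserves the transfer function and membership in $\mathcal D$. Varying the new columns of $C_K$ produces all variations

$$dK=\frac{E}{s+\sigma+t},\qquad E\in\mathbb R^{n_u\times n_y},\quad t=1,\dots,\lfloor (n_K-q)/n_y\rfloor .\tag{6.3}$$

### 6.4. The algorithm

**Algorithm 1. Proximity control with exchange of states.**

1. **Initialize.** Choose $x^1\in\mathcal D_{n_K}$, feasible if $\kappa=0$. Put $j=1$.
2. **Centres.** Collect $x^j$ and those controllers $\operatorname{pad}(\operatorname{red}_q(x^j))$, $0\le q\le\operatorname{rank}H$, which belong to $\mathcal D_{n_K}$.
3. **Inner loops.** Run the inner loop for $\Psi=F(\cdot;x^j)$ once from each centre.
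4. **Update.** Let $x^{j+1}$ be a returned point with the least value of $F(\cdot;x^j)$. Increase $j$ and go to step 2.

There are at most $n_K+2$ centres, and at most one serious step is taken from each. The centre $x^j$ ensures $F(x^{j+1};x^j)\le0$. For $\kappa=0$ it yields the step of [2].

**Remark.** Some step of this kind is needed. Suppose $A$ is $\sigma$-stable and the zero controller is feasible. Then $(-(\sigma+1)I,0,0)$ is a KKT point at every order, and the algorithm of [2] stops there whether or not it is optimal. □

## 7. Convergence

### 7.1. Finiteness of the inner loop

The next lemma is a locally uniform version of [2, Lemmas 6.2 and 6.3]. The aggregation estimate in its proof is standard; see for instance [8].

**Lemma 7.1.** *Let $\mathcal K\subset\mathcal D_{n_K}$ be compact. There is a continuous function $\theta\ge0$ on $\mathcal K\times\mathbb R^2$ such that $\theta(\hat x,\varphi,\psi)=0$ exactly when $0\in\partial\Psi_{\varphi,\psi}(\hat x)$. For $\hat x\in\mathcal K$, the inner loop ends after finitely many steps at a point $x^+$ with*
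$$\Psi(x^+)\le\Psi(\hat x)-\gamma\,\theta(\hat x,\varphi,\psi).$$

*Proof.* 1) The derivatives of the $h_i$ do not depend on $\varphi,\psi$, and are jointly continuous in the point and the index. Hence there are $\epsilon,L>0$ such that, for all $\hat x\in\mathcal K$, we have $\|\nabla h_i(\hat x)\|\le L$ and
$$y\in\mathcal D_{n_K},\quad|\Psi(y)-\widetilde\Psi(y)|\le L\|y-\hat x\|^2\qquad\text{whenever }\|y-\hat x\|\le\epsilon .$$
Put $\bar\delta=\max\{\delta_{\max},\,2L/\epsilon,\,2L/(\tilde\gamma-\gamma)\}$ and
$$\theta=\max_y\Big\{\Psi(\hat x)-\widetilde\Psi(y)-\tfrac{\bar\delta}2\|y-\hat x\|^2\Big\}.$$
The maximum is attained in $\|y-\hat x\|\le L/\bar\delta$, so $\theta$ is continuous. It vanishes exactly when $0\in\partial\widetilde\Psi(\hat x)=\partial\Psi(\hat x)$. In that case there is nothing more to prove, so assume $\theta>0$.

2) Since $\widetilde\Psi_k\le\widetilde\Psi$ with equality at $\hat x$, the centre does not minimize $\widetilde\Psi_k$, and $p_k>0$. Optimality in the tangent program gives $\delta_k(\hat x-y^{k+1})\in\partial\widetilde\Psi_k(y^{k+1})$. Therefore
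$$\|y^{k+1}-\hat x\|\le L/\delta_k,\qquad\delta_k\|y^{k+1}-\hat x\|^2\le p_k.$$
If $\delta_k\ge L/\epsilon$, it follows that $\tilde\rho_k-\rho_k\le L/\delta_k$. Doubling requires $\tilde\rho_k-\rho_k>\tilde\gamma-\gamma$. Hence $\delta_k\le\bar\delta$ for all $k$, and
$$p_k\ \ge\ \Delta_k:=\max_y\Big\{\Psi(\hat x)-\widetilde\Psi_k(y)-\tfrac{\delta_k}2\|y-\hat x\|^2\Big\}\ \ge\ \theta .$$
An accepted step thus decreases $\Psi$ by at least $\gamma\theta$.

3) Suppose no step is accepted. For large $k$ we then have $\delta_k=\delta$ and $\tilde\rho_k<\tilde\gamma$. Consequently $(c_k-a_k)(y^{k+1})=(1-\tilde\rho_k)p_k\ge(1-\tilde\gamma)\theta$. Also
$$a_k(y)+\tfrac\delta2\|y-\hat x\|^2=\Psi(\hat x)-\Delta_k+\tfrac\delta2\|y-y^{k+1}\|^2 .$$
For $t\in[0,1]$ we have $\widetilde\Psi_{k+1}\ge a_k+t(c_k-a_k)$, and $c_k-a_k$ has slope at most $2L$. Minimizing over $y$ gives
$$\Delta_{k+1}\le\Delta_k-t(1-\tilde\gamma)\theta+2L^2t^2/\delta .$$
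For small fixed $t$ this is a fixed decrease at each step, which contradicts $\Delta_k\ge0$. □

### 7.2. Convergence of the outer loop

The realizations $x^j$ need not be bounded. We call $\bar K$ a *limit controller* of a sequence in $\mathcal D_{n_K}$ if, along a subsequence, the Youla parameters converge weakly in $\mathcal H$ to that of $\bar K$. By (2.2) and (3.2), both closed-loop channels then converge locally uniformly on $\operatorname{Re}s>-\sigma$.

**Lemma 7.2.** *Let $x^j\in\mathcal D_{n_K}$ with $f(x^j)$ bounded. There is a subsequence with a limit controller $\bar K\in\mathcal D$ of degree $r\le n_K$, along which:*

*(a) $f(\bar K)\le\liminf f(x^j)$ and $g(\bar K)\le\liminf g(x^j)$;*

*(b) $\operatorname{red}_r(x^j)$ is defined for large $j$ and converges to a minimal realization of $\bar K$.*

*Proof.* 1) By (3.3), the parameters $Q^j$ are bounded in $\mathcal H$. Pass to a subsequence converging weakly, and hence locally uniformly, to $\bar Q\in\mathcal H$. By (2.2), there is $s_0$ such that $\|X+NQ^j-I\|\le1/2$ on $\operatorname{Re}s\ge s_0$ for all $j$. On this half-plane,
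$$K^j\to\bar K:=(Y+M\bar Q)(X+N\bar Q)^{-1}.$$

Write $K^j=P^j/\pi^j$, where $\pi^j$ is $\det(sI-A_K^j)$ scaled to have a coefficient vector of norm one. Then $P^j$ is a polynomial matrix of degree at most $n_K$. We may assume $\pi^j\to\bar\pi\ne0$. The matrices $P^j=\pi^jK^j$ converge on a half-plane, and therefore coefficientwise. Thus $\bar K$ is real rational, and by (3.1) so is $\bar Q$. Since $\bar Q\in\mathcal H$, we have $\bar Q\in\mathcal R$ and $\bar K\in\mathcal D$.

2) The first inequality in (a) is weak lower semicontinuity of the norm. The second follows by passing to the limit in $\|T_\infty(x^j,s)\|^2\le g(x^j)$ for each $s$ with $\operatorname{Re}s>0$.

3) We may assume that the node $s_*$ does not depend on $j$. No $\pi^j$ vanishes in $|s-s_*|<1/2$, and by Hurwitz's theorem neither does $\bar\pi$. Hence the coefficients $\Gamma_k$ of $K^j$ converge to those of $\bar K$.

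The infinite Hankel matrix $[\Gamma_{i+k}]$ has rank equal to the degree. All its minors of size $n_K+1$ vanish for $K^j$, and so also for $\bar K$. Thus $r\le n_K$, and the limit $\bar H$ of the finite matrices $H^j$ has rank $r$. Along a further subsequence, $L_r^j,\Sigma_r^j,R_r^j$ converge to $\bar L,\bar\Sigma,\bar R$, where $\bar L^T\bar H\bar R=\bar\Sigma$ is invertible.

Let $(\bar A,\bar B,\bar C)$ be a minimal realization of $\bar K$, and put $\Pi=(s_*I-\bar A)^{-1}$. Let $\mathcal O$ have block rows $\bar C\Pi^i$, and let $\mathcal C$ have block columns $\Pi^k\bar B$, for $1\le i,k\le n_K$. Then
$$\bar H=\mathcal O\mathcal C,\qquad\bar H'=\mathcal O(s_*I-\bar A)\mathcal C,\qquad\bar H'_{\rm col}=\mathcal O\bar B,\qquad\bar H'_{\rm row}=\bar C\mathcal C .$$
The square matrix $\Theta=\mathcal C\bar R$ has inverse $\bar\Sigma^{-1}\bar L^T\mathcal O$. Therefore (6.2) converges to $(\Theta^{-1}\bar A\Theta,\Theta^{-1}\bar B,\bar C\Theta)$. □

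For global optimality we need a condition on $\kappa$.

**(A3)** Either $\kappa>0$ and $\kappa f(K^\circ)\le\gamma_\infty^2-g(K^\circ)$, or $\kappa=0$ and no $x\in\mathcal D_{n_K}$ satisfies both $g(x)=\gamma_\infty^2$ and $0\in\partial g(x)$.

Under (A2), the first alternative holds for all sufficiently small $\kappa>0$. The second excludes only finitely many levels $\gamma_\infty$ for each $n_K$. Indeed, a lower semicontinuous semialgebraic function has finitely many Clarke critical values [4]. This applies to the lower semicontinuous hull of $g$, which agrees with $g$ on $\mathcal D_{n_K}$.

**Theorem 7.3.** *Assume (A1), and let $(x^j)$ be generated by Algorithm 1.*

*1) Let $\sigma\ge0$ and $n_K\ge1$ be arbitrary. Every subsequence has a limit controller. Every limit controller belongs to $\mathcal D$ and has a realization $\bar x\in\mathcal D_{n_K}$ with $0\in\partial_1F(\bar x;\bar x)$. For $\kappa=0$, this is a feasible F. John point of (2.3).*

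*2) Let $\sigma>0$, and assume (A2) and (A3). Suppose that $\Phi(x^1)\le\beta$ and that, with $m_\beta$ as in (4.1),*
$$n_K\ \ge\ (2n_y+1)(n_x+m_\beta).\tag{7.1}$$
*Then a globally optimal controller $K^*$ exists, and its transfer function is unique. The whole sequence satisfies*
$$\|T_2(x^j)-T_2(K^*)\|_{2,\sigma}^2\le\Phi(x^j)-f(K^*)\longrightarrow0,\qquad\|T_\infty(x^j)-T_\infty(K^*)\|_\infty\longrightarrow0 .$$

*3) The conclusion of 2) also holds if $m_\beta$ in (7.1) is replaced by $m(\bar K)$, for any one limit controller $\bar K$.*

*Proof.* a) *Compactness.* By Lemma 6.1, $\Phi(x^j)$ is nonincreasing and
$$\sum_j|F(x^{j+1};x^j)|\le\Phi(x^1).$$
Thus $F(x^{j+1};x^j)\to0$. Moreover $f(x^j)\le\Phi(x^1)$ and $v(x^j)\le\kappa\Phi(x^1)$, so Lemma 7.2 applies to every subsequence.

Let $\bar K$ be a limit controller, of degree $r$. Refine its subsequence so that Lemma 7.2 holds and $f(x^j)\to\varphi$, $v(x^j)\to\psi$. Then
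$$\hat x^j=\operatorname{pad}(\operatorname{red}_r(x^j))\longrightarrow\bar x\in\mathcal D_{n_K},$$
where $\bar x$ is a padded minimal realization of $\bar K$. In addition,
$$f(\bar x)\le\varphi,\qquad g(\bar x)\le\gamma_\infty^2+\psi.\tag{7.2}$$

b) *Criticality.* For large $j$, the points $\hat x^j$ lie in a compact neighbourhood of $\bar x$ in $\mathcal D_{n_K}$, and they are among the centres. Lemma 7.1 and step 4 of the algorithm give
$$F(x^{j+1};x^j)\le F(\hat x^j;x^j)-\gamma\,\theta\big(\hat x^j,f(x^j),v(x^j)\big).$$
In the limit, $0\le\Psi_{\varphi,\psi}(\bar x)-\gamma\theta(\bar x,\varphi,\psi)$. But $\Psi_{\varphi,\psi}(\bar x)\le0$ by (7.2). Hence $\Psi_{\varphi,\psi}(\bar x)=0$ and $0\in\partial\Psi_{\varphi,\psi}(\bar x)$.

There are therefore $\tau_0\ge0$ and finitely many $\tau_p>0$, with sum one, such that
$$\tau\nabla f(\bar x)+\sum_p\tau_p\nabla\|T_\infty(\cdot,j\omega_p)e_p\|^2(\bar x)=0,\qquad\tau:=\tau_0+\kappa(1-\tau_0).\tag{7.3}$$
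Here $h_{\omega_p,e_p}(\bar x)=0$ for each $p$, and $h_0(\bar x)=0$ if $\tau_0>0$. In view of (7.2), these equalities say the following.

- If $\tau_0>0$, then $f(\bar x)=\varphi$ and $\psi=0$.
- For each $p$, $\|T_\infty(\bar x,j\omega_p)e_p\|^2=g(\bar x)=\gamma_\infty^2+\psi$ and $\kappa(f(\bar x)-\varphi)=0$.

In all cases $v(\bar x)=\psi$, and the indices used in (7.3) are also active for $F(\cdot;\bar x)$ at $\bar x$. Thus $0\in\partial_1F(\bar x;\bar x)$. For $\kappa=0$ we have $\psi=0$, and (7.3) is the F. John condition. This proves 1).

c) *The certificate vanishes.* Assume now $\sigma>0$, (A2) and (A3). Since $f(\bar K)\le\beta$, Lemma 4.1 gives $m(\bar K)\le m_\beta$. It therefore suffices to prove 3).

If $\tau=0$, then $\kappa=\tau_0=0$, so that $g(\bar x)=\gamma_\infty^2$ and $0\in\partial g(\bar x)$. This is excluded by (A3). Hence $\tau>0$, and b) shows that $f(\bar x)=\varphi$. It also shows that $\bar x$ is stationary, with $\lambda_p=\tau_p/\tau$. The mass $\lambda=(1-\tau_0)/\tau$ satisfies $\kappa\lambda\le1$.

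By Lemma 5.1, $r\le n_x+m(\bar K)$. The assumption on the order then gives
$$n_K-r\ \ge\ 2n_y\big(n_x+m(\bar K)\big)=n_y\nu .$$
Stationarity with respect to the variations (6.3) implies $\Lambda(\sigma+t)=0$ for $t=1,\dots,\nu$. Since $\deg\Lambda<\nu$, we have $\Lambda\equiv0$. Thus (5.2) holds.

d) *Feasibility and optimality.* Suppose $\psi>0$. Then $\kappa>0$, $\tau_0=0$ and $\lambda=1/\kappa$. Inequality (5.2) with $K=K^\circ$ gives
$$\kappa f(K^\circ)+g(K^\circ)\ge g(\bar K)>\gamma_\infty^2,$$
contrary to (A3). Hence $\psi=0$. So $\bar K$ is feasible and $\lambda(g(\bar K)-\gamma_\infty^2)=0$. Now (5.2) reads
$$\|T_2(K)-T_2(\bar K)\|_{2,\sigma}^2\le f(K)-f(\bar K)+\lambda\big(g(K)-\gamma_\infty^2\big)\qquad(K\in\mathcal D).\tag{7.4}$$
It follows that $K^*:=\bar K$ is globally optimal. Any other optimal controller has the same $T_2$, and by (3.3) the same Youla parameter.

e) *The whole sequence.* The monotone sequence $\Phi(x^j)$ has a subsequence converging to $\varphi=f(K^*)$, so it converges to this value. We have $f(x^j)+\lambda v(x^j)\le\Phi(x^j)$, because $\lambda\le1/\kappa$ if $\kappa>0$, and $v(x^j)=0$ if $\kappa=0$. Thus (7.4) gives the first assertion.

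By (3.3), $Q^j\to Q^*$ in $\mathcal H$. As $\sigma>0$, (2.2) implies uniform convergence on $\operatorname{Re}s\ge0$. The second assertion now follows from (3.2). □

## 8. Two consequences

### 8.1. The unweighted cost

For $\sigma=0$ an optimal controller of finite order need not exist [18]. The optimal value can still be approached with any prescribed accuracy.

**Corollary 8.1.** *Let (A1) and (A2) hold for $\sigma=0$. Let $f^*$ be the infimum of $\|T_2\|_2^2$ over the feasible stabilizing controllers of all orders. Let $K^1$ be a stabilizing strictly proper controller, and let $\varepsilon>0$. For all sufficiently small $\sigma>0$ and $\kappa>0$, there is $n_0$ such that Algorithm 1, started at $\operatorname{pad}(K^1)$ with any $n_K\ge n_0$, satisfies*
$$\lim_j\|T_\infty(x^j)\|_\infty\le\gamma_\infty,\qquad\lim_j\|T_2(x^j)\|_2^2\le f^*+\varepsilon .$$

*Proof.* The two pencils in (A1) lose rank at finitely many points only, so (A1) persists for small $\sigma$. Choose a feasible stabilizing $K_\varepsilon$ with $\|T_2(K_\varepsilon)\|_2^2<f^*+\varepsilon$. For small $\sigma$, the controllers $K^1,K^\circ,K_\varepsilon$ belong to $\mathcal D$, and their costs depend continuously on $\sigma$. So (A2) holds, (A3) holds for small $\kappa>0$, and $f(K_\varepsilon)\le f^*+\varepsilon$. Apply Theorem 7.3 and use $\|T_2(K^*)\|_2^2\le f(K^*)\le f(K_\varepsilon)$. □

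### 8.2. Local minima

The last result concerns program (2.3) itself, and so applies to any local method, including the unmodified one of [2]. It is a counterpart of [27] in the presence of an $H_\infty$ constraint.

**Corollary 8.2.** *Let $\sigma>0$, assume (A1) and (A2), and put $\bar n=\max\{n_u,n_y\}$. Suppose $n_K\ge(4\bar n+1)(n_x+m_\beta)$. Let $x$ be a local minimum of (2.3) with $f(x)\le\beta$, and suppose $g(x)<\gamma_\infty^2$ or $0\notin\partial g(x)$. Then $x$ is globally optimal.*

*Proof.* 1) The point $x$ is a KKT point. By Lemmas 4.1 and 5.1, its degree $r$ satisfies $n_K-r\ge2\bar n\nu$, where $\nu=2(n_x+m(x))$. Hence the dimension of the unobservable subspace, or the codimension of the controllable subspace, is at least $\bar n\nu$. After transposing plant and controller if necessary, we are in the first case. In suitable coordinates,
$$A_K=\begin{bmatrix}A_o&0\\A_{ho}&A_h\end{bmatrix},\qquad B_K=\begin{bmatrix}B_o\\B_h\end{bmatrix},\qquad C_K=\begin{bmatrix}C_o&0\end{bmatrix},$$
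where $A_h$ is $\sigma$-stable and has size at least $n_y\nu$.

Small changes of $(A_h,B_h)$ preserve the transfer function, and hence local minimality. They also preserve the condition $0\notin\partial g$. The perturbed points are therefore KKT points.

2) Perturb $A_h$ so that its eigenvalues $-a_i$ are simple and are not eigenvalues of $A_o$. Let $\zeta_i^T$ be its left eigenvectors. A similarity transformation removes $A_{ho}$ and replaces $B_h$ by $B'=B_h+ZB_o$, with $Z$ independent of $B_h$. Stationarity with respect to the zero block of $C_K$, together with Lemma 5.2, gives
$$\Lambda(a_i)\,B'^T\zeta_i=0,\qquad i=1,\dots,n_y\nu .$$

For each row of $\Lambda$, this is a square linear system in its $n_y\nu$ coefficients. The determinant is a polynomial in $B'$ which does not depend on the multiplier. It is nonzero for a complex $B'$ such that each coordinate vector occurs $\nu$ times among the $B'^T\zeta_i$. Hence it is nonzero on a dense set of real $B'$.

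Perturb $B_h$ into this set. Then $\Lambda\equiv0$ for a KKT multiplier at the perturbed point. Inequality (5.2) and complementarity give global optimality. □

## 9. Conclusion

For a regular $H_2$ channel, a strictly feasible constraint and a prescribed decay rate, stationary controllers of bounded cost have bounded degree. At large order this allows a local bundle method with exchange of states to reach the exact global optimum.

The result has limits. Controllers are unstructured, and below the order threshold we prove criticality only. For the unweighted cost, the global conclusion is approximate. The estimate (4.1) is exponential in $1/\sigma$, and we do not know whether stationary controllers obey a polynomial bound. Part 3) of Theorem 7.3 replaces this estimate by the number of peaks of a limit controller. Like the method of [2], the algorithm assumes exact evaluations and criticality tests. We report no numerical experiments.

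## References

[1] B. D. O. Anderson and J. B. Moore. Linear system optimisation with prescribed degree of stability. *Proc. IEE*, 116:2083–2087, 1969.

[2] P. Apkarian, D. Noll, and A. Rondepierre. Mixed $H_2/H_\infty$ control via nonsmooth optimization. *SIAM J. Control Optim.*, 47(3):1516–1546, 2008.

[3] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov. A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. *SIAM J. Optim.*, 33:89–115, 2023.

[4] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18:556–572, 2007.

[5] S. Burer and R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 103:427–444, 2005.

[6] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[7] M. N. Dao. Bundle method for nonconvex nonsmooth constrained optimization. *J. Convex Anal.*, 22:1061–1090, 2015.

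[8] M. Díaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM J. Optim.*, 33:424–454, 2023.

[9] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory*, 66:2006–2022, 2020.

[10] B. A. Francis. *A Course in $H_\infty$ Control Theory*. Springer, 1987. (Background for Section 3.)

[11] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981. (Background for Section 4.)

[12] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14:545–548, 1966.

[13] H. A. Hindi, B. Hassibi, and S. Boyd. Multiobjective $H_2/H_\infty$-optimal control via finite dimensional $Q$-parametrization and linear matrix inequalities. *Proc. American Control Conference*, 1998.

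[14] D. C. Hyland and D. S. Bernstein. The optimal projection equations for fixed-order dynamic compensation. *IEEE Trans. Automat. Control*, 29:1034–1037, 1984.

[15] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20:2327–2351, 2010.

[16] S. Y. Kung. A new identification and model reduction algorithm via singular value decompositions. *Proc. 12th Asilomar Conference*, 1978.

[17] V. Malik, T. Kargin, J. Hajar, and B. Hassibi. Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020, 2024.

[18] A. Megretski. On the order of optimal controllers in the mixed $H_2/H_\infty$ control. *Proc. IEEE Conference on Decision and Control*, 1994.

[19] G. Olikier, K. A. Gallivan, and P.-A. Absil. An apocalypse-free first-order low-rank optimization algorithm. Preprint, 2022.

[20] C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng. Policy optimization of mixed $H_2/H_\infty$ control: benign nonconvexity and global optimality. arXiv:2603.04843, 2026.

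[21] C. W. Scherer. Multiobjective $H_2/H_\infty$ control. *IEEE Trans. Automat. Control*, 40:1054–1062, 1995.

[22] J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inform. Control*, 18:203–219, 1971.

[23] A. Soleymani and P. Jaillet. Algorithmic optimality guarantees for nonsmooth $H_\infty$ output-feedback policy search. arXiv:2609.06197, 2026.

[24] Y. Tang, Y. Zheng, and N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. *Math. Program.*, 202:399–444, 2023.

[25] J. Xu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

[26] Y. Zheng, Y. Sun, M. Fazel, and N. Li. Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control. *Proc. IEEE Conference on Decision and Control*, 2022.

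[27] Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

[28] K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
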